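\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.4in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Opaque Contracts with Follow-Up Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm that describes its pay scheme with true statistics can speak more than once. We study the moral hazard model of Haupt and Hitzig (2023) when each announcement must be true of its audience's contracts, each follow-up goes to part of the preceding audience, and agents act on the last thing they hear, inferring nothing from silence. An assignment of finitely many contracts and descriptions can be produced in this way if and only if it is \emph{non-misleading}: in every decision problem, trusting the descriptions does at least as well on average as knowing only the firm-wide distribution of contracts. The firm's value is a minimum over proper scoring rules, a formula that takes the place of concavification. If every description has a unique, individually rational best response and profit is Lipschitz in the description, then $D$ rounds come within $O(1/D)$ of this value. The rate is sharp and independent of dimension. For separable utility, positive payments, relative risk aversion at least $\rho$, and bounded dispersion in the expected cost of payments, we find the exact worst-case value of opacity, measured as a discount on wages. Follow-ups multiply it by $\rho^{1/(\rho-1)}$.
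\end{abstract}

\section{Introduction}

Workers often learn about their pay through statistics: what share of a division receives a bonus, or what nearby drivers earn per ride. \citet{hh}, henceforth HH, model this practice. Their firm divides agents into groups and tells each group the true distribution of its members' contracts, a requirement they call \emph{consistency}. Agents take the statement at face value, and each hears exactly one statement.

A firm can easily send a second notification, and then consistency alone has almost no force. By placing the same few well-paid workers in one audience after another, it can truthfully tell everyone that almost all recipients are well paid. A regulator therefore needs a further requirement. She might regulate \emph{procedure}, and insist that a follow-up go only to people who shared the preceding announcement. Or she might regulate \emph{effects}, and allow any descriptions, true or not, provided that relying on them never leads to worse decisions on average than relying on the firm-wide statistics.

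We show that these two regulations permit exactly the same outcomes. We then characterize the firm's value under either one, bound the number of announcements it needs, and measure how much it can gain over transparency. Follow-ups give a reason for opacity that does not depend on differences among agents. A contract given to one agent is counted in every audience to which she belongs, so it can motivate many others while being paid once.

\subsection{Introductory Example}\label{sec:example}

A firm pays a bonus $x\in[0,1]$ for meeting a target. An employee chooses her probability of success $a\in[0,1]$ and has utility $ax-a^2/2$, so her effort equals the bonus she expects. The firm earns $a(1-x)$. Employees are identical, and with a single announcement the firm can do no better than a transparent bonus of $1/2$, which earns $1/4$.

Suppose instead that the firm gives two thirds of its employees a bonus of $2/3$ and the others no bonus. It makes two announcements.

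\begin{center}
\fbox{\parbox{3.9in}{\textsc{Monday, to all employees}\medskip

{\small Two thirds of those receiving this message have a bonus of $2/3$. The rest have no bonus.}}}

\vspace{2mm}

\fbox{\parbox{3.9in}{\textsc{Tuesday, to those who have the bonus}\medskip

{\small Everyone receiving this message has a bonus of $2/3$.}}}
\end{center}

Both are consistent. Employees who hear nothing on Tuesday still expect $4/9$, so the firm earns $\frac23\cdot\frac23\cdot\frac13+\frac13\cdot\frac49=\frac8{27}>\frac14$. With $D$ rounds its optimal profit is $(D/(D+1))^{D+1}$, which rises to $1/e\approx.37$. Employees' average realized utility, which is $.125$ under transparency, tends to $1/(2e^2)\approx.07$. These calculations are in Appendix~\ref{app:example}.

\subsection{Overview}

We call a scheme of this kind a \emph{nested contract}. Theorem~\ref{thm:rep} shows that the outcomes of nested contracts are exactly the non-misleading ones. The main step builds a tree of consistent announcements from an arbitrary non-misleading outcome. This result plays the role that the splitting lemma plays in Bayesian persuasion.

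Theorem~\ref{thm:dual} uses it to characterize the principal's value. It is as if she could say anything, but each statement were graded by the proper scoring rule least favorable to her. These two theorems need no continuity and no restriction on how actions affect the finitely many outputs.

We next ask when follow-ups are useful, assuming that every description has a unique, individually rational best response. A one-round contract can be improved whenever exaggerating to some group would raise profit at first order (Proposition~\ref{prop:strict}). If profit is $L$-Lipschitz in the description, $D$ rounds lose at most $16L/D$ (Theorem~\ref{thm:rounds}).

A central message of HH is that risk aversion erodes the value of opacity. Theorem~\ref{thm:value} gives the exact worst case for separable utility, positive payments and boundedly dispersed costs of payment. In HH's one-round model, opacity is worth at most dividing wages by an explicit factor $\sigma$. With follow-ups the factor is $\rho^{1/(\rho-1)}\sigma$. Neither factor can be lowered.

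Section~\ref{sec:application} revisits HH's ride-hailing platform, Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

Agents are indexed by $i\in[0,1]$, and $|B|$ is the Lebesgue measure of a set of agents. The principal observes each agent's state $s_i$ in a finite set $S$. States have distribution $f$, with full support. An agent takes a hidden action $a\in A$, which generates an output $q$ in a finite set $Q$ with probability $\pi(q\mid a)$. If she is paid $x\in X$, her utility is $u(a,x)$ and the principal's is $v(a,s,x)$. We assume that $v$ is bounded.

A \emph{contract} $g$ assigns a finitely supported lottery $g(q)$ on $X$ to each output. Let $\cC$ be the convex set of contracts. We write $u(a,g)$ and $v(a,s,g)$ for expected utilities, which are affine in $g$. A contract can be viewed as a measure on $Q\times X$ of total mass $|Q|$, so the real affine functions on $\cC$ are the restrictions of linear functionals.

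A \emph{message} $m=(\hat g_m,a_m)$ is a communicated contract together with the action it induces:
\[
a_m\in\argmax_{a\in A}u(a,\hat g_m)\quad\text{(IC)},\qquad\qquad u(a_m,\hat g_m)\ge0\quad\text{(IR)}.
\]
The set $\cM$ of messages is assumed nonempty. An \emph{outcome} assigns to each agent, measurably, a \emph{realized contract} $g_i$ and a message $m_i$, using finitely many of each. We ignore null sets. The principal's payoff is $\int v(a_{m_i},s_i,g_i)\,di$, and \emph{agent welfare} is $\int u(a_{m_i},g_i)\,di$.

\begin{definition}[Consistency]
An \emph{announcement} sends a message $m$ to an audience $B$ with $|B|>0$. It is \emph{consistent} if $\hat g_m=g(B)$, where $g(B)\coloneqq|B|^{-1}\int_Bg_i\,di$.
\end{definition}

This is the formula in HH's Definitions 1 and 2. It averages the terms of the audience's contracts. When members of an audience end up taking different actions, it may differ from the distribution of payments among those who actually produce $q$. The auditor we have in mind inspects the contracts on file.

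\begin{definition}[Nested contract]
A \emph{nested contract} consists of realized contracts and rounds $d=1,2,\dots$ of consistent announcements, using finitely many distinct contracts and messages, such that:
\begin{enumerate}
\item each round has finitely many audiences, which are disjoint, and those of round $1$ cover the population;
\item each audience in round $d+1$ lies inside an audience of round $d$;
\item almost every agent hears finitely many announcements.
\end{enumerate}
It has \emph{$D$ rounds} if there are no announcements after round $D$.
\end{definition}

The timing is as follows. The principal fixes the realized contracts and makes her announcements. Each agent then acts on the last message $m_i$ she heard, and is paid according to $g_i$. As in HH, agents take descriptions at face value. In particular, they infer nothing from the absence of a follow-up.\footnote{An agent may not know that others received one. \citet{jlm} find experimentally that people are insufficiently skeptical of silence even when they know that disclosure was possible.}

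Let $V^\infty(f)$ be the supremum of the principal's payoff over nested contracts, and $V^D(f)$ the supremum over those with $D$ rounds. One-round contracts are HH's described contracts, so $V^1$ is their concave closure $\overline V$. An outcome is \emph{transparent} if $\hat g_{m_i}=g_i$ for all $i$, and $V^T(f)$ is the supremum over such outcomes. Deleting the rounds after $D$ leaves a nested contract, and affects a share of agents that vanishes as $D\to\infty$. Hence
\[
V^T\le V^1\le V^2\le\cdots,\qquad V^D\to V^\infty .
\]

It remains to define the regulation of effects. A \emph{decision problem} is a finite set $\cP$ of real affine functions on $\cC$. Each function gives the expected payoff of one option, such as a level of effort, quitting, or taking out a loan.

\begin{definition}[Non-misleading outcome]
An outcome is \emph{non-misleading} if, for every decision problem $\cP$ and every selection $\phi_m\in\argmax_{\phi\in\cP}\phi(\hat g_m)$,
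\[
\int\phi_{m_i}(g_i)\,di\ \ge\ \max_{\phi\in\cP}\phi(\bar g),\qquad\text{where }\bar g\coloneqq g([0,1]).
\]
\end{definition}

The comparison holds realized contracts fixed and averages over agents. It does not say that agents are as well off as they would be if transparency were required.

\section{Properties of Optimal Nested Contracts}

\subsection{Characterizations}

We first determine what the principal can achieve.

\begin{theorem}\label{thm:rep}
An outcome is produced by a nested contract if and only if it is non-misleading.
\end{theorem}

\begin{proof}
We show that (i) nested contracts are non-misleading, (ii) a non-misleading outcome admits a balanced flow between messages, and (iii) such a flow defines a nested contract.

(i) Fix $\cP$ and a selection $(\phi_m)$. Let $m_i^d$ be the last message that $i$ has heard by round $d$, and put $J_d=\int\phi_{m_i^d}(g_i)\,di$. Summing over first-round announcements $(B,m)$, we have for every $\phi\in\cP$
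\[
J_1=\sum|B|\,\phi_m(\hat g_m)\ge\sum|B|\,\phi(g(B))=\phi(\bar g).
\]
An announcement $(B,m)$ in round $d+1$ reaches agents who all hold the same message $m'$. Summing over these announcements,
\begin{equation}\label{eq:increment}
J_{d+1}-J_d=\sum|B|\,\big[\phi_m(\hat g_m)-\phi_{m'}(\hat g_m)\big]\ge0 .
\end{equation}
By bounded convergence, $J_d\to\int\phi_{m_i}(g_i)\,di$.

(ii) Take a non-misleading outcome. Let $K$ be the set of messages assigned to a positive mass of agents. For $k\in K$, let $\lambda_k$ be that mass and $\bar g_k$ the average realized contract of those agents. Consider linear functionals $(\phi_k)_{k\in K}$, on the finite-dimensional span of all the $\hat g_k$ and $\bar g_k$, that satisfy
\begin{equation}\label{eq:proper}
\phi_k(\hat g_k)\ge0\qquad\text{and}\qquad\phi_k(\hat g_k)\ge\phi_j(\hat g_k)\qquad\text{for all }j,k .
\end{equation}
Extend them linearly and take $\cP=\{0\}\cup\{\phi_k:k\in K\}$. This shows that \eqref{eq:proper} implies $\sum_k\lambda_k\phi_k(\bar g_k)\ge0$. By Farkas' lemma there are $\zeta_k\ge0$ and $n_{jk}\ge0$ such that, for all linear functionals $(\phi_k)$,
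\[
\sum_k\lambda_k\phi_k(\bar g_k)=\sum_k\zeta_k\phi_k(\hat g_k)+\sum_{j,k}n_{jk}\big[\phi_k(\hat g_k)-\phi_j(\hat g_k)\big].
\]
Put $N_k=\zeta_k+\sum_jn_{jk}$. Collecting the terms in $\phi_k$ gives
\begin{equation}\label{eq:flow}
N_k\hat g_k=\lambda_k\bar g_k+\sum_ln_{kl}\,\hat g_l .
\end{equation}
Comparing total masses yields $N_k=\lambda_k+\sum_ln_{kl}$. Summing this over $k$ yields $\sum_k\zeta_k=1$.

(iii) Define a Markov chain on $K$ with initial distribution $\zeta$. From $k$ it moves to $l$ with probability $P_{kl}=n_{kl}/N_k$ and stops with probability $\lambda_k/N_k>0$. Every row of $P$ sums to less than one, so the chain stops almost surely and $I-P$ is invertible. Since $N=\zeta+NP$, the expected number of visits to $k$ is $N_k$. The chain therefore stops at $k$ with probability $\lambda_k$.

Give each agent with $m_i=k$ a path of the chain, distributed as the chain conditioned on stopping at $k$, independently of $(s_i,g_i)$. This is possible because there are countably many paths, and each set on which $(m_i,s_i,g_i)$ is constant can be divided in the required proportions. Across the population, paths then have the law of the chain.

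In round $d$, for each sequence $(k_1,\dots,k_d)$ of positive probability, announce $k_d$ to the agents whose path begins with that sequence. These audiences are nested, and each agent's last message is $m_i$.

To check consistency, let $G_k$ be the expectation of $\bar g_l$, where $l$ is the state at which the chain stops when started from $k$. By the Markov property, the audience $(k_1,\dots,k_d)$ has average realized contract $G_{k_d}$. Conditioning on the first step gives
\[
G_k=\frac{\lambda_k}{N_k}\bar g_k+\sum_lP_{kl}G_l .
\]
This system has a unique solution, and by \eqref{eq:flow} the $\hat g_k$ solve it. Hence $G_k=\hat g_k$.
\end{proof}

The construction may need to repeat messages. Suppose half the agents have a bonus. Those who have it are told that the chance is $2/3$, and the others that it is $1/3$. To produce this outcome, start half the population on each message, and in every round switch half of each audience to the other message. Equation \eqref{eq:flow} reads $\frac23=\frac12\cdot1+\frac12\cdot\frac13$ and $\frac13=\frac12\cdot0+\frac12\cdot\frac23$. No finite number of rounds produces the outcome exactly, because a last-round audience could not be consistent.

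Applying the theorem to the agent's own problem, with the option of quitting, gives a floor on welfare.

\begin{corollary}
Under any nested contract, agent welfare is at least $\max\{0,\sup_au(a,\bar g)\}$.
\end{corollary}

We turn to the principal's value. A function $\phi\colon\cC\to[-\infty,\infty)$ is called affine if $\phi(tg+(1-t)g')=t\phi(g)+(1-t)\phi(g')$ for $0<t<1$. The value $-\infty$ is allowed, as it is for the logarithmic score.

\begin{definition}[Proper scoring rule]
A \emph{proper scoring rule} is a family of affine functions $\phi_m\colon\cC\to[-\infty,\infty)$, $m\in\cM$, that satisfies \eqref{eq:proper} for all $j,k\in\cM$.
\end{definition}

Thus $\phi_m(g)$ is the score for sending $m$ to an agent whose contract is $g$. A true description earns the highest score, and we require that score to be nonnegative.

\begin{theorem}\label{thm:dual}
The principal's value is
\[
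V^\infty(f)=\min_\phi\ \sum_{s\in S}f(s)\sup_{m\in\cM,\ g\in\cC}\big[v(a_m,s,g)+\phi_m(g)\big],
\]
where the minimum is over proper scoring rules and is attained.
\end{theorem}

\begin{proof}
We show that (i) every rule gives an upper bound, and (ii) some rule attains the value.

(i) Take a contract with $D$ rounds and define $J_d$ as before. Then $J_1=\sum|B|\phi_m(\hat g_m)\ge0$. If $J_d\ge0$, its integrand is finite almost everywhere, so \eqref{eq:increment} applies and $J_{d+1}\ge0$. Thus $J_D\ge0$, and the payoff is at most $\int[v(a_{m_i},s_i,g_i)+\phi_{m_i}(g_i)]\,di$. Bound the integrand by its supremum and let $D\to\infty$.

(ii) Two nested contracts can be run side by side, so $V^\infty$ is concave on $\Delta(S)$. Since $f$ has full support, there is $\psi\in\R^S$ with $\psi\cdot f'\ge V^\infty(f')$ for all $f'\in\Delta(S)$ and equality at $f$. It suffices to find a proper scoring rule with
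\begin{equation}\label{eq:cert}
v(a_m,s,g)+\phi_m(g)\le\psi_s\qquad\text{for all }m,s,g .
\end{equation}

First restrict attention to a finite set $K\subseteq\cM$ and a finite set $G\subseteq\cC$ containing $\hat g_k$ for $k\in K$. Then \eqref{eq:proper} and \eqref{eq:cert} are finitely many inequalities in linear functionals on the span of $G$. Suppose they have no solution. Farkas' lemma gives a probability distribution $\lambda$ on $K\times S\times G$ such that
\[
\E_\lambda[v(a_k,s,g)]>\E_\lambda[\psi_s],\qquad\text{and}\qquad\E_\lambda[\phi_k(g)]\ge0\ \text{ whenever \eqref{eq:proper} holds.}
\]
Regard $\lambda$ as an outcome, for a population whose state distribution $f'$ is the marginal of $\lambda$. Given a decision problem $\cP$, a selection $(\phi_k)$ and any $\phi\in\cP$, the functions $\phi_k-\phi$ satisfy \eqref{eq:proper}. So the outcome is non-misleading. Theorem~\ref{thm:rep} then gives $V^\infty(f')>\psi\cdot f'$, a contradiction.

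Now let $C=\max|\psi_s|+\sup|v|$, and regard $\phi$ as a point of the compact space $[-\infty,C]^{\cM\times\cC}$. Each instance of affinity, of \eqref{eq:proper} and of \eqref{eq:cert} is a closed condition on finitely many coordinates. We have shown that any finitely many of these conditions can be met together. By compactness, all of them can.
\end{proof}

The geometry is clearest with a single state. Put $\ell_m=V^\infty-\phi_m$. Properness says that $\ell_m$ is a tangent at $\hat g_m$ to the concave function $\min\{V^\infty,\inf_{m'}\ell_{m'}\}$. Condition \eqref{eq:cert} says that this tangent lies above the payoff $v(a_m,s,\cdot)$ at \emph{every} contract. Concavification asks only that it lie above the payoff at the point of tangency.

In the introductory example, let $y$ and $z$ be the realized and communicated mean bonuses. An optimal rule is $\phi_z(y)=(1+\log z)y-z+1/e$ for $z\ge1/e$, and $\phi_z=0$ otherwise. Since $1+\log z\le z$, we have $z(1-y)+\phi_z(y)\le1/e$.

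\subsection{When Are Follow-Ups Optimal?}

In this subsection the description determines the action.

\begin{assumption}\label{ass:unique}
Every $\hat g\in\cC$ has a unique best response $a(\hat g)$, and it satisfies (IR).
\end{assumption}

Write $w(\hat g,s,g)\coloneqq v(a(\hat g),s,g)$ for the principal's payoff from an agent who holds $g$ and is told $\hat g$. Under moral hazard the principal would typically like agents to overestimate their incentives. That alone makes follow-ups valuable.

\begin{proposition}\label{prop:strict}
Let Assumption~\ref{ass:unique} hold. Suppose a one-round contract has an audience $B$ such that, for some $g'\in\cC$,
\[
\omega(t)\coloneqq\int_Bw\big((1-t)g(B)+tg',\,s_i,\,g_i\big)\,di
\]
has a positive right derivative at $0$. Then its payoff is strictly less than $V^\infty(f)$.
\end{proposition}

\begin{proof}
Suppose it attains $V^\infty(f)$, and take $\phi,\psi$ as in \eqref{eq:cert}. Each audience has a nonnegative total score, so it yields at most the integral of $\psi_{s_i}$ over its members. Total payoff is $\psi\cdot f$, so each of these bounds is tight. In particular $\omega(0)=\int_B\psi_{s_i}\,di$.

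Let $\hat g_t=(1-t)g(B)+tg'$, let $\phi_t$ be the score of the corresponding message, and put $F(t)=\phi_t(\hat g_t)\in[0,\infty)$. Integrating \eqref{eq:cert} over $B$ gives $\omega(t)+|B|\phi_t(\hat g_0)\le\omega(0)$. So there are $\delta>0$ and $t_0\in(0,1/2]$ with $\phi_t(\hat g_0)\le-\delta t$ for $0<t\le t_0$. As $\hat g_t$ is the midpoint of $\hat g_0$ and $\hat g_{2t}$, the function $\phi_t$ is finite at both points, and properness gives
\[
F(2t)\ge\phi_t(\hat g_{2t})=2F(t)-\phi_t(\hat g_0)\ge2F(t)+\delta t .
\]
Thus $F(t)/t$ falls by at least $\delta/2$ each time $t\le t_0$ is halved. This contradicts $F\ge0$.
\end{proof}

The trees of Theorem~\ref{thm:rep} can be infinitely deep. The next result shows that shallow trees are nearly as profitable, whatever the numbers of states, outputs and payments.

\begin{theorem}\label{thm:rounds}
Let Assumption~\ref{ass:unique} hold, and suppose that
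\[
\big|w\big((1-t)\hat g+tg',s,g\big)-w(\hat g,s,g)\big|\le Lt
\]
for all $\hat g,g',g\in\cC$, $s\in S$ and $t\in[0,1]$. Then $V^\infty(f)-V^D(f)\le16L/D$ for all $D\ge1$. The order $1/D$ cannot be improved.
\end{theorem}

\begin{proof}
Fix a finite set $\Theta\subseteq S\times\cC$. A \emph{population} is a vector $\mu\in\R_+^\Theta$, with mass $|\mu|$ and average contract $g(\mu)$. Write $w(\hat g,\mu)=\sum_\theta\mu_\theta w(\hat g,\theta)$. Let $\Phi_d(\mu)$ be the supremum of total payoff over $d$ rounds of nested announcements to $\mu$, with realized contracts held fixed and $\Phi_d(0)=0$. Each $\Phi_d$ is homogeneous of degree one and superadditive, hence concave, and $\Phi_d\le\Phi_{d+1}$. Announcing to $\mu+\nu$ and then following up with $\mu$ alone shows that
\begin{equation}\label{eq:dp}
\Phi_{d+1}(\mu+\nu)\ge\Phi_d(\mu)+w\big(g(\mu+\nu),\nu\big).
\end{equation}

We use the following test. If $\Psi$ is superadditive, $\Psi(0)=0$, and
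\begin{equation}\label{eq:super}
\Psi(\mu)\ge\Psi(\mu-\nu)+w\big(g(\mu),\nu\big)\qquad\text{for all populations }0\ne\nu\le\mu,
\end{equation}
then $\Psi\ge\Phi_d$ for all $d$. Indeed, a first-round audience $\mu$ consists of a part $\nu$ that hears nothing more and a part $\mu-\nu$ that receives a contract with $d-1$ rounds (this part is empty if $d=1$). By induction and \eqref{eq:super}, the audience yields at most $\Psi(\mu)$. Summing over audiences and using superadditivity proves the claim.

Let $\varepsilon_d=\sup_n\sup_{|\mu|=1}[\Phi_n(\mu)-\Phi_d(\mu)]$. We prove $\varepsilon_D\le16L/D$ by induction on $D$. Telling every agent the truth loses at most $L$ per agent, so $\varepsilon_1\le L$. This settles $D\le16$.

For $D>16$, put $n=\lceil D/2\rceil$ and average the value functions:
\[
\Psi=\frac1n\sum_{d=n}^{2n-1}\Phi_d\ \le\ \Phi_D .
\]
The average of $\Phi_{d+1}$ over the same range is $\Psi+(\Phi_{2n}-\Phi_n)/n$. So \eqref{eq:dp} and the induction hypothesis $\varepsilon_n\le16L/n$ give, for all populations,
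\begin{equation}\label{eq:avg}
\Psi(\mu+\nu)\ge\Psi(\mu)+w\big(g(\mu+\nu),\nu\big)-\frac{16L}{n^2}\,|\mu+\nu| .
\end{equation}
Take $0\ne\nu\le\mu$. Let $t=4/n<1$, and choose $\alpha>0$ with $|\alpha\nu|=t|\mu+\alpha\nu|$. Then $g(\mu+\alpha\nu)=(1-t)g(\mu)+tg(\nu)$. Using concavity, then \eqref{eq:avg} with $\alpha\nu$ in place of $\nu$, and then the Lipschitz condition,
\[
\Psi(\mu)-\Psi(\mu-\nu)\ge\frac{\Psi(\mu+\alpha\nu)-\Psi(\mu)}{\alpha}
\ge w\big(g(\mu),\nu\big)-\Big(Lt+\frac{16L}{n^2t}\Big)|\nu| .
\]
The term in parentheses equals $8L/n$. Hence $\Psi(\mu)+(8L/n)|\mu|$ passes the test, and $\varepsilon_D\le8L/n\le16L/D$.

Any contract with finitely many rounds uses some finite $\Theta$, so its payoff is at most $V^D(f)+16L/D$. This proves the bound. In the introductory example $L=1$, and by Appendix~\ref{app:example} the gap is $e^{-1}-(D/(D+1))^{D+1}\sim1/(2eD)$.
\end{proof}

\subsection{The Value of Opacity}

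We measure the value of opacity by the discount on wages that would compensate the principal for being transparent. For $\rho>0$ let $u_\rho(x)=x^{1-\rho}/(1-\rho)$, with $u_1=\log$.

\begin{assumption}\label{ass:sep}
The set $X\subset(0,\infty)$ is a compact interval. Agent utility is $h(a)\tilde u(x)-c(a)$, where $\tilde u$ is a continuous, strictly increasing, concave function of $u_\rho(x)$. The principal's utility is $b(a,s)-\tau(a,s)x$. For each $q$, the \emph{prices} $\pi(q\mid a)\tau(a,s)$ are positive and vary over $(a,s)$ by a factor of at most $\Lambda$.
\end{assumption}

The condition on $\tilde u$ says that relative risk aversion is at least $\rho$. A price is the expected cost of promising an agent one dollar at output $q$. Let $V^T_\gamma(f)$ be the transparent value when $\tau$ is divided by $\gamma>0$.

For a positive random variable $\xi$, let $M_r(\xi)=(\E\,\xi^r)^{1/r}$ be its power mean, with $M_0$ the geometric mean. Put $r=1-1/\rho$ and define
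\[
\kappa\coloneqq\rho^{1/(\rho-1)}\quad(\kappa\coloneqq e\text{ if }\rho=1),\qquad\qquad
\sigma\coloneqq\max_\xi\frac{\E\,\xi}{M_r(\xi)},
\]
where the maximum is over random variables with values in $\{1,\Lambda\}$.

\begin{theorem}\label{thm:value}
Fix $\rho>0$ and $\Lambda\ge1$. In every environment satisfying Assumption~\ref{ass:sep},
\[
V^1(f)\le V^T_\sigma(f)\qquad\text{and}\qquad V^\infty(f)\le V^T_{\kappa\sigma}(f).
\]
If either discount is replaced by a smaller one, the corresponding inequality fails in some such environment.
\end{theorem}

\begin{proof}
We prove (i) the inequalities and (ii) their sharpness.

(i) Take a nested contract. Give each agent, transparently, the contract that pays at each $q$ her certainty equivalent of $\hat g_{m_i}(q)$. Her perceived utility from every action is unchanged, so $a_{m_i}$ still satisfies (IC) and (IR). It remains to compare wage bills, one output at a time.

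Fix $q$. Let $z_m$ be the certainty equivalent of $\hat g_m(q)$ under $u_\rho$, which is at least the agent's own certainty equivalent. Draw an agent $i$ at random. Let $z=z_{m_i}$, let $p=\pi(q\mid a_{m_i})\tau(a_{m_i},s_i)$, and draw $x$ from $g_i(q)$. It suffices to show that $\E[pz]\le\kappa\sigma\,\E[px]$, and that $\kappa$ can be dropped if there is one round.

Consider the scores
\[
\phi_m(g)=z_m+z_m^\rho\big(\E_{g(q)}[u_\rho]-u_\rho(z_m)\big).
\]
Concavity of $u_\rho$ gives $\phi_{m'}(\hat g_m)\le z_m=\phi_m(\hat g_m)$, so they satisfy \eqref{eq:proper}. By Theorem~\ref{thm:rep},
\[
0\le\E\big[z+z^\rho(u_\rho(x)-u_\rho(z))\big]=\E\big[z\,\big(u_\rho(x/z)-u_\rho(1/\kappa)\big)\big].
\]
Take power means under the probability with density $z/\E[z]$. The display then says that $M_{1-\rho}(x/z)\ge1/\kappa$. With one round, consistency gives $\E[z^\rho(u_\rho(x)-u_\rho(z))]=0$, that is, $M_{1-\rho}(x/z)=1$.

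For $\rho\ne1$ we have $1/r+1/(1-\rho)=1$, with one exponent in $(0,1)$ and the other negative. The reverse H\"older inequality, or the inequality of arithmetic and geometric means if $\rho=1$, gives
\[
\frac{\E[px]}{\E[z]}=M_1(p\,x/z)\ge M_r(p)\,M_{1-\rho}(x/z).
\]
Rescale so that $p\in[1,\Lambda]$. Since $r<1$, a mean-preserving spread of $p$ to $\{1,\Lambda\}$ weakly lowers $M_r(p)$. Hence $M_r(p)\ge M_1(p)/\sigma=\E[pz]/(\sigma\E[z])$. Both inequalities follow.

(ii) Fix $\gamma>0$. Let there be one output, and let $\tau$ depend only on the state, with the distribution on $\{1,\Lambda\}$ that attains $\sigma$. Write $\bar\tau$ for its mean. Let $A=X=[\underline x,\bar x]$ contain all payments used below, and set
\[
u(a,x)=a\,u_\rho(x)-\underline x\,u_\rho(\underline x)-\int_{\underline x}^au_\rho(t)\,dt,\qquad v(a,s,x)=\tau_s\,(a/\gamma-x).
\]
The best response to a lottery is its certainty equivalent. It satisfies (IR), because the action $\underline x$ already gives nonnegative utility. A certainty equivalent is at most the mean, so $V^T_\gamma\le0$.

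Consider a block of agents with state distribution $f$, and pay $y\,\tau_s^{-1/\rho}/M_{1-\rho}(\tau^{-1/\rho})$ in state $s$, with means taken under $f$. The block's distribution of pay has certainty equivalent $y$, and its cost per head is $yM_r(\tau)=y\bar\tau/\sigma$. Treating the population as one block gives $V^1\ge y\bar\tau(1/\gamma-1/\sigma)$, which is positive if $\gamma<\sigma$.

Next form $n$ such blocks of equal size, with $y=1/j$ in block $j$. In round $d$, address blocks $1,\dots,n+1-d$. The last description that block $j$ hears has certainty equivalent
\[
z_j=\Big(\frac1j\sum_{l=1}^jl^{\rho-1}\Big)^{1/(1-\rho)}\sim\frac\kappa j\qquad(j\to\infty),
\]
or $z_j=(j!)^{-1/j}\sim e/j$ if $\rho=1$. The payoff is $\frac{\bar\tau}n\sum_{j\le n}\big(z_j/\gamma-1/(j\sigma)\big)$. The harmonic series diverges, so this is positive for large $n$ if $\gamma<\kappa\sigma$.
\end{proof}

The two sources of value multiply. The factor $\sigma$ comes from HH's channel, which is to direct pay toward agents who are cheap to pay. The factor $\kappa$ comes from counting a contract in several audiences, and it remains when $\Lambda=1$. With square-root utility, $\sigma=(1+\Lambda)^2/(4\Lambda)$ and $\kappa=4$. At $\rho=2$, $\kappa=2$. For fixed $\Lambda$, both factors tend to one as $\rho\to\infty$. Under Assumption~\ref{ass:sep}, risk aversion therefore disciplines opacity however many announcements are made.

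\section{Application: Ride-Hailing Notifications}\label{sec:application}

\subsection{Setting}

In HH's application, a driver finds a ride with probability $a$ and is paid $x$ per ride. Her utility is $a\sqrt x-a^2/2$, and the platform earns $a(b_s-\tau_sx)$. A contract has one term, so formally $|Q|=1$. We take $A=X=[0,1]$ and $0<b_s\le\tau_s$, so that the cap on pay is at least the break-even payment.

Let $y$ and $z$ be the expectations of $\sqrt x$ under the realized and communicated contracts. The driver chooses $a=z$. Assumption~\ref{ass:unique} holds, and Theorem~\ref{thm:rounds} applies with $L=\max_s\tau_s$. Effort and pay can be zero, so Assumption~\ref{ass:sep} does not hold, and we work directly from Theorem~\ref{thm:dual}.

\subsection{Discussion}

With one round, HH find that transparency is optimal when only $b_s$ varies, and that a single common description is optimal when only $\tau_s$ varies. Neither remains optimal when the platform can follow up.

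\begin{remark}
For all parameters as above, no one-round contract attains $V^\infty(f)$.
\end{remark}

To see this, note that $V^\infty(f)>0$, so an optimal one-round contract would have a profitable audience. Since $b_s\le\tau_s$, that audience has $z<1$. Moving its description toward the sure payment $1$ raises profit at a positive rate, and Proposition~\ref{prop:strict} applies.

When drivers are identical, we can solve the problem. Let $b=\tau=1$. The best transparent contract earns $2/(3\sqrt3)\approx.385$ and gives drivers $1/6$.

\begin{remark}\label{rem:ladder}
Let there be one state, with $b=\tau=1$. There are $z^*\in(0,.54]$ and a continuous increasing function $Y$ on $[z^*,1]$, with $Y(z^*)=0$ and $Y(1)=1$, such that for $z<1$
\begin{equation}\label{eq:ode}
Y(z)<z\qquad\text{and}\qquad 2z(z-Y)Y'=1+Y^2-2zY .
\end{equation}
The platform's value is $V^\infty=z^*$. It is approached by contracts in which a driver who is last told $z$ is paid $Y(z)^2$. Along these contracts, driver welfare tends to $(z^*)^2/2<1/6$.
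\end{remark}

The proof is in Appendix~\ref{app:proofs}. The platform sends ever better news to an ever smaller audience. The first drivers dropped are paid nothing, and a vanishing core receives the whole value of a ride. Everyone outside the core overestimates her pay. Numerically $z^*\approx.46$, so profit rises by about a fifth and driver welfare falls by about a third. By contrast, HH report that opacity raises average driver welfare in their one-round analysis.

\section{Related Literature}\label{sec:lit}

The environment, the consistency requirement and the face-value assumption are due to HH. Their one-round problem is solved by the concavification of \citet{am} and \citet{kg}. Theorem~\ref{thm:dual} is in the spirit of duality results for persuasion \citep{dk}. Its distinctive feature is properness, which links the multipliers attached to different messages.

The closest precedent for Theorem~\ref{thm:rep} is \citet{gean}. He shows that non-partitional information has nonnegative value if the agent is nondeluded, knows what she knows, and has nested possibility sets. Part (i) of our proof is essentially that result. His converse fixes a possibility correspondence and varies the prior and the decision problem. Ours starts from one joint distribution of beliefs and truths, with no information structure given, and constructs a nested structure that generates it.

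In forecasting, being non-misleading corresponds to having no U-calibration error in the sense of \citet{klst}, who also show that this error can be computed efficiently. For binary events, \citet{fqt} compare miscalibrated predictors through a linear program whose dual is a flow. Part (ii) of our proof is a duality of the same kind. Turning a balanced flow into a Markov chain is familiar from Markov decision problems \citep{manne}. Here the chain yields nested audiences in any dimension.

A nested contract with one audience per round, read backward, resembles repeated play against an agent who responds to the historical average. \citet{dss} formulate play against such learners as a control problem. \citet{guru} show that, with a risk-neutral agent and binary output, the optimal dynamic contract pays a fixed bonus and then nothing. Our introductory example has this free-fall form. General nested contracts can also branch, and both Theorem~\ref{thm:rep} and the concavity used in Theorem~\ref{thm:rounds} rely on that.

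The constants in Theorem~\ref{thm:value} are classical. The factor $\kappa$ is the sharp constant in the inequalities of Hardy, Carleman and Knopp \citep{hlp,knopp}, from which we take the extremal sequence $1/j$. For $\rho<1$ it is also the constant in Doob's maximal inequality. The factor $\sigma$ is the ratio of means studied by \citet{specht}. Our contribution is to identify $\sigma$ and $\kappa\sigma$ as the worst-case values of opacity. The function $Dy(1-y^{1/D})$ in Appendix~\ref{app:example} appears in sharp bounds on the maximum of a bounded process \citep{dp,hk}.

\section{Conclusion}\label{sec:conclusion}

For agents who take their last message at face value, requiring consistent announcements to nested audiences is equivalent to requiring that descriptions not mislead. A standard that ranges over all decision problems can thus be enforced by checking mailing lists and averages. The standard still leaves the firm room to profit from opacity, and its use of that room can leave workers worse off than under transparency.

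Several questions remain open. We have not characterized the feasible outcomes when announcements are audited against realized payments, or when some agents draw inferences from silence. Nor does Theorem~\ref{thm:rounds} cover discontinuous responses, which are typical when there are finitely many actions.

\begin{thebibliography}{99}

\bibitem[Aumann and Maschler(1995)]{am}
Aumann, R.~J. and M.~Maschler (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem[Deng et~al.(2019)]{dss}
Deng, Y., J.~Schneider and B.~Sivan (2019). Strategizing against no-regret learners. \emph{Advances in Neural Information Processing Systems} 32.

\bibitem[Dubins and Pitman(1980)]{dp}
Dubins, L.~E. and J.~Pitman (1980). A maximal inequality for skew fields. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 52.

\bibitem[Dworczak and Kolotilin(2024)]{dk}
Dworczak, P. and A.~Kolotilin (2024). The persuasion duality. \emph{Theoretical Economics} 19.

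\bibitem[Feng et~al.(2025)]{fqt}
Feng, Y., L.~Qian and W.~Tang (2025). Is this predictor more informative than another? A decision-theoretical comparison. arXiv:2507.12094.

\bibitem[Geanakoplos(1989)]{gean}
Geanakoplos, J. (1989). Game theory without partitions, and applications to speculation and consensus. Cowles Foundation Discussion Paper 914.

\bibitem[Guruganesh et~al.(2024)]{guru}
Guruganesh, G., Y.~Kolumbus, J.~Schneider, I.~Talgam-Cohen, E.-V. Vlatakis-Gkaragkounis, J.~R. Wang and S.~M. Weinberg (2024). Contracting with a learning agent. arXiv:2401.16198.

\bibitem[Hardy et~al.(1952)]{hlp}
Hardy, G.~H., J.~E. Littlewood and G.~P\'olya (1952). \emph{Inequalities}, 2nd ed. Cambridge University Press.

\bibitem[Haupt and Hitzig(2023)]{hh}
Haupt, A. and Z.~Hitzig (2023). Opaque contracts. arXiv:2301.13404.

\bibitem[Hill and Kertz(1983)]{hk}
Hill, T.~P. and R.~P. Kertz (1983). Stop rule inequalities for uniformly bounded sequences of random variables. \emph{Transactions of the American Mathematical Society} 278.

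\bibitem[Jin et~al.(2021)]{jlm}
Jin, G.~Z., M.~Luca and D.~Martin (2021). Is no news (perceived as) bad news? An experimental investigation of information disclosure. \emph{American Economic Journal: Microeconomics} 13.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
Kamenica, E. and M.~Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.

\bibitem[Kleinberg et~al.(2023)]{klst}
Kleinberg, R., R.~Paes Leme, J.~Schneider and Y.~Teng (2023). U-calibration: Forecasting for an unknown agent. \emph{Conference on Learning Theory}. arXiv:2307.00168.

\bibitem[Knopp(1928)]{knopp}
Knopp, K. (1928). \"Uber Reihen mit positiven Gliedern. \emph{Journal of the London Mathematical Society} 3.

\bibitem[Manne(1960)]{manne}
Manne, A.~S. (1960). Linear programming and sequential decisions. \emph{Management Science} 6.

\bibitem[Specht(1960)]{specht}
Specht, W. (1960). Zur Theorie der elementaren Mittel. \emph{Mathematische Zeitschrift} 74.

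\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Remark~\ref{rem:ladder}]
\emph{Existence of $Y$.} The system
\[
\dot z=-2z(z-y),\qquad\dot y=-(1+y^2-2zy)
\]
has a saddle at $(z,y)=(1,1)$, with unstable eigenvalue $\sqrt5-1$ and eigenvector $(1,(1+\sqrt5)/2)$. One branch of its unstable manifold therefore enters the region $0<y<z<1$. In that region $\dot z<0$ and $\dot y\le-(1-z^2)<0$. The branch cannot reach the diagonal, where $\dot z-\dot y=1-z^2>0$. So it reaches $y=0$ in finite time, at some $z^*>0$. Its graph is the required function $Y$.

\emph{Upper bound.} Put $\phi_z=0$ for $z\le z^*$, and for $z\ge z^*$ put
\[
\phi_z(y)=z^*-z\big(1+Y(z)^2\big)+2zY(z)\,y .
\]
By \eqref{eq:ode}, $\partial_z\phi_z(y)=(2zY)'\,(y-z)$ on $(z^*,1)$. Since $2zY$ is increasing, $z=y$ maximizes $\phi_z(y)$, and the maximum is at least $\phi_{z^*}(y)=0$. So $\phi$ is a proper scoring rule. By Jensen's inequality, profit from a driver is at most $z(1-y^2)$. For $z\le z^*$ this is at most $z^*$. For $z\ge z^*$,
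\begin{equation}\label{eq:square}
z(1-y^2)+\phi_z(y)=z^*-z\big(y-Y(z)\big)^2 .
\end{equation}
Theorem~\ref{thm:dual} gives $V^\infty\le z^*$.

\emph{Lower bound and welfare.} Take a grid $z^*=z_1<\dots<z_n=1$ of mesh $\delta$. Use one audience in each round $d$, of mass $t_d$, where $t_1=1$ and
\[
t_{d+1}=t_d\,\frac{z_d-Y(z_d)}{z_{d+1}-Y(z_d)}\in(0,t_d).
\]
Pay $Y(z_d)^2$ to those whose last round is $d$. By backward induction, the mean of $\sqrt x$ in audience $d$ is $z_d$. By \eqref{eq:square}, profit is $z^*-J_n$. Here $J_1=0$, and \eqref{eq:increment} gives
\[
J_n=\sum_{d<n}t_{d+1}\int_{z_d}^{z_{d+1}}(z_{d+1}-z)\,(2zY)'\,dz\le2\delta .
\]
Hence $V^\infty=z^*$. A driver's realized utility $zy-z^2/2$ is also a proper score. By \eqref{eq:increment}, welfare is $(z^*)^2/2+\sum_{d<n}t_{d+1}(z_{d+1}-z_d)^2/2$, which tends to $(z^*)^2/2$ as $\delta\to0$.

\emph{The bound on $z^*$.} Let $c=.54$, so that $2\sqrt c\ge2-c$. Use the scoring rule $(z-c)_+(2y-z-c)$, which consists of the tangents to $(y-c)_+^2$. For $z\le c$, profit is at most $c$. For $z>c$, maximizing over $y\in\R$ bounds profit plus score by
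\[
c+(z-c)\,(2-c-z-c/z)\le c .
\]
So $z^*=V^\infty\le.54<1/\sqrt3$.
\end{proof}

\section{Introductory Example: Any Number of Rounds}\label{app:example}

\begin{proposition}
In the example of Section~\ref{sec:example}, $V^D=(D/(D+1))^{D+1}$.
\end{proposition}

\begin{proof}
Let $H_D(y)=Dy(1-y^{1/D})$, which is concave in $y$ and nondecreasing in $D$. We show by induction that a $D$-round contract with average bonus $y$ earns at most $H_D(y)$ per head. By concavity it suffices to consider one first-round audience. For $D=1$ its profit is $y(1-y)=H_1(y)$.

Let $D>1$, and suppose a share $\beta>0$ of the audience, with average bonus $y'$, receives a follow-up. The others exert effort $y$ and yield $y[(1-y)-\beta(1-y')]$. So profit is at most
\[
y(1-y)+\beta\big[H_{D-1}(y')-y(1-y')\big].
\]
If there is no follow-up or the bracket is nonpositive, profit is at most $H_1(y)$. Otherwise $y'>0$, and $\beta\le y/y'$ bounds profit by
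\[
y\Big[D-\frac y{y'}-(D-1)(y')^{1/(D-1)}\Big]\le H_D(y),
\]
by the inequality of arithmetic and geometric means.

Put $\theta=D/(D+1)$. The maximum of $H_D$ is $\theta^{D+1}$. To attain it, give a bonus of $\theta$ to a share $\theta^{D-1}$ of employees and nothing to the rest. Use nested audiences that contain all paid employees, with mass $\theta^{d-1}$ in round $d$. For each $d$, those whose last round is $d$ yield $\theta^D(1-\theta)$, so the total is $\theta^{D+1}$.
\end{proof}

Summing utilities under this contract gives welfare $\frac12[\theta^{D+1}(1-\theta)+\theta^{2D+1}]$, which tends to $1/(2e^2)$.

\section{Unrestricted Audiences}\label{app:free}

Without nesting, consistency restricts little more than the support of a description.

\begin{proposition}
Consider an outcome in which the support of $g_i(q)$ lies in that of $\hat g_{m_i}(q)$, for all $i$ and $q$. For every $\epsilon\in(0,1)$, there are realized contracts and a finite sequence of consistent announcements, not necessarily nested, that reach all agents and produce this outcome for all but a share $\epsilon$ of them.
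\end{proposition}

\begin{proof}
Treat separately each set of agents with a common pair $(m,g)$. Set aside a share $\epsilon$ of it, and divide the rest into $n$ equal batches. Announce $m$ a total of $n$ times, each time to one batch together with the agents set aside. A batch makes up a share $t=(1-\epsilon)/(1-\epsilon+n\epsilon)$ of its audience. For large $n$, the support condition ensures that $(\hat g_m-tg)/(1-t)$ is a contract. Giving it to the agents set aside makes every announcement consistent.
\end{proof}

In the introductory example, the firm could then obtain almost full effort while paying almost nothing.

\end{document}
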